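\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EV}{\widetilde{\mathbb{E}}}
\newcommand{\cond}[1]{\mathsf{cond}(#1)}

\begin{document}
\title{An Elementary Proof of Numerical Stability for Communication-Efficient Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient codes let a server recover a sum of gradients without waiting for slow workers, provided that the linear systems it must solve are well conditioned. Kadhe, Koyluoglu, and Ramchandran [ISIT 2020] bounded from below the number of stragglers that their Gaussian gradient code tolerates under a constraint on the condition number. However, their proof rests on an inequality of Chen and Dongarra, which is extracted from the joint eigenvalue density of a Wishart matrix through a chain of integral estimates. In this paper, we prove the theorem from first principles. We confine the least singular vector to a small spherical cap, which confines the last row of the matrix to a thin cylinder, and we compare the two volumes. No eigenvalue density, concentration inequality, or Gaussian comparison theorem is used. The argument gives the theorem in full, with the constant $6.414$ lowered to $e\sqrt{2e}<6.339$ and with one hypothesis removed.
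\end{abstract}

\section{Introduction}
Large learning tasks are usually spread over many {\it workers}, each of which computes gradients on part of the data and reports to a server. An iteration is then held up by the slowest workers, known as {\it stragglers}, and by the length of the messages. Gradient coding~\cite{Tandon} addresses the first problem with redundant computation. Ye and Abbe~\cite{YeAbbe} showed that redundancy can also shorten the messages.

Since decoding takes place over the reals, the matrices used by the server must be well conditioned. Kadhe, Koyluoglu, and Ramchandran~\cite{KKR} introduced a framework, called CommFR-GC, that turns any linear code into a gradient code. Their main analytical result~\cite[Theorem~2]{KKR} treats a Gaussian generator matrix. It gives an explicit number of stragglers that can be tolerated, with high probability, while all decoding matrices have condition number at most $\kappa$.

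The proof in~\cite{KKR} is a union bound applied to a tail inequality of Chen and Dongarra~\cite[Theorem~4.5]{CD}. All of the difficulty lies in that inequality. Its constant enters the theorem, so an estimate of the right order is not a substitute. Our aim is a short proof that includes this step and keeps the constant.

{\bf Our Contributions:} We show that an $m\times t$ standard Gaussian matrix $A$, with $r=t-m+1\geq 1$, satisfies
\begin{equation}
\label{eq:tail}
\Pr(\cond{A}>\kappa)\leq\frac{1}{r!}\left(\frac{\sqrt{2e}\,t}{\kappa}\right)^{r}
\quad\text{for all }\kappa>0.
\end{equation}
The least left singular vector of $A$ is uniform on the sphere and independent of $\cond{A}$. We may therefore require it to lie within distance $\eta$ of the last coordinate axis, at a known cost of order $\eta^{m-1}$ in probability. If $A$ is also ill conditioned, its last row must lie in a cylinder determined by the other rows. The volume of this cylinder carries the same factor $\eta^{m-1}$. Cancelling the factor and letting $\eta\to0$ leaves one moment of a spectral norm, which we bound with a Gaussian test vector. The theorem of~\cite{KKR}, stated below as Theorem~\ref{thm:main}, follows from~\eqref{eq:tail} by the original union bound.

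{\bf Related Work:} In~\cite{Edelman,CD,ES}, Gaussian condition numbers are studied through the Wishart eigenvalue density. In particular, Edelman and Sutton~\cite{ES} bound the tail by a moment of a largest eigenvalue. Our intermediate bound~\eqref{eq:intermediate} has that form, but is reached without the density. In~\cite{AW}, Aza\"is and Wschebor treat square matrices with Rice formulas, and the shrinking cap can be seen as an elementary, one-sided replacement for such a formula.

The closest arguments to ours are those of Sankar, Spielman, and Teng~\cite{SST} and of B\"urgisser and Cucker~\cite{BC}. They combine a random direction with the distance from one row to the span of the others, and~\cite{BC} uses a cap of fixed radius. These arguments also cover non-centered matrices, but their condition number tails have an extra logarithmic factor and do not imply Theorem~\ref{thm:main}. In contrast, we also constrain the component of the row {\it inside} that span, which is what allows the cap to shrink.

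The two inequalities in~\eqref{eq:two} below appear, for square matrices, in the work of He and Cheng on sign matrices~\cite[Lemma~2.1(iv)]{HC}. The first also reflects a familiar relation between ordinary and total least squares~\cite{GVL}. Estimating a norm with a random test vector is a standard device, see, e.g.,~\cite{Dixon,SST}. What we add is the cap and cylinder comparison, and the observation that a test vector is accurate enough to give the required constant.

\section{Problem Setup}
\subsection{Gradient Coding}
The training data are split into $k$ parts, whose partial gradients are $g_1,\ldots,g_k\in\R^d$. Each of $n$ workers holds $l$ parts and sends the server a vector of length $\lceil d/m\rceil$. A scheme {\it achieves} the triple $(l,m,s)$ if the messages of any $n-s$ workers determine $g_1+\cdots+g_k$.

\subsection{The CommFR-GC Framework}
Let $G\in\R^{K\times N}$ generate a linear code of length $N$, dimension $K$, and minimum Hamming distance $\delta$. Assume that $N\mid n$ and $n\mid kN$. The scheme of~\cite{KKR} works as follows.
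\begin{enumerate}
\item {\it Placement:} The workers form $n/N$ groups of size $N$. The $k$ parts are divided equally among the groups, and every worker holds all the parts of its group.
\item {\it Encoding:} The sum of the partial gradients of group $i$ is padded with zeros and written as a $\lceil d/K\rceil\times K$ matrix $M_i$. Worker $j$ of that group sends column $j$ of $M_iG$.
\item {\it Decoding:} The server collects the first $t$ replies of each group. If those of group $i$ are indexed by $T$, it holds $M_iG_T$, where $G_T$ consists of the columns of $G$ in $T$. It solves for each $M_i$ and adds the results.
\end{enumerate}
Thus the decoding matrices are the $K\times t$ matrices $G_T$. We write $\cond{A}$ for the ratio of the largest to the smallest singular value of a matrix $A$ of full row rank, and set $\cond{A}=\infty$ otherwise.

{\bf Stability Proof in~\cite{KKR}:} For Gaussian $G$, each $\cond{G_T}$ is controlled by quoting~\cite{CD}. (Appendix~\ref{app:CD} outlines the argument behind that result.) The next section replaces this step.

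\section{Bounding the Condition Number with a Shrinking Cap}
\label{sec:cap}
We first fix notation. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The unit ball of $\R^j$ has volume $\omega_j=\pi^{j/2}/\Gamma(j/2+1)$, and its boundary has area $2\pi^{j/2}/\Gamma(j/2)$. The length $\chi_j$ of a standard Gaussian vector in $\R^j$ has moments
\begin{equation}
\label{eq:chi}
\E\chi_j^q=2^{q/2}\,\Gamma\left(\tfrac{j+q}{2}\right)\big/\,\Gamma\left(\tfrac j2\right).
\end{equation}
For a positive integer $q$, the AM--GM inequality then gives
\begin{equation}
\label{eq:amgm}
\E\chi_j^{2q}=j(j+2)\cdots(j+2q-2)\leq(j+q-1)^q.
\end{equation}

\subsection{Two Ingredients}
Let $2\leq m\leq t$ and $r=t-m+1$. For $A\in\R^{m\times t}$, let $B$ consist of the first $m-1$ rows, and let $a\in\R^t$ be the last row, written as a column. Put $V=\sqrt{\det(BB^\top)}$.

\noindent{\bf 1. From a Cap to a Cylinder:} The first ingredient is deterministic.

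\begin{lemma}
\label{lem:cylinder}
Suppose that $A$ has full row rank and $\cond{A}>\kappa>0$. Let $u=(x,\theta)\in\R^{m-1}\times\R$ be a unit eigenvector for the least eigenvalue of $AA^\top$, and suppose that $|x|\leq\eta<1$. Write $a=B^\top c+z$ with $z\in\ker B$. Then
\begin{equation}
\label{eq:cylinder}
|c|\leq\frac{\eta}{1-\eta},\qquad |z|\leq\frac{\|B\|}{\kappa(1-\eta)^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\sigma$ be the least singular value of $A$, and let $S=BB^\top$. The first $m-1$ coordinates of $AA^\top u=\sigma^2u$ read $Sx+\theta Sc=\sigma^2x$, so
\[
\theta c=-(I-\sigma^2S^{-1})x.
\]
As a principal submatrix of $AA^\top$, the matrix $S$ has all its eigenvalues at least $\sigma^2$. Hence $\|I-\sigma^2S^{-1}\|\leq1$. Next, the vector $A^\top u=B^\top x+\theta a$ has length $\sigma$, and its orthogonal projection onto $\ker B$ is $\theta z$. Therefore
\begin{equation}
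\label{eq:two}
|\theta|\,|c|\leq|x|,\qquad |\theta|\,|z|\leq\sigma.
\end{equation}
Now take a unit eigenvector $w\perp u$ for the largest eigenvalue of $AA^\top$. Since $u$ and $w$ are orthonormal, their last coordinates satisfy $w_m^2\leq1-\theta^2\leq\eta^2$. Thus
\[
\|A\|=|A^\top w|\leq\|B\|+\eta|a|\leq\|B\|+\eta\|A\|,
\]
and so $\sigma<\|A\|/\kappa\leq\|B\|/(\kappa(1-\eta))$. Substituting this and $|\theta|\geq1-\eta$ into~\eqref{eq:two} gives~\eqref{eq:cylinder}.
\end{IEEEproof}

\noindent{\bf 2. A Weighted Moment:} From now on, $A$ has i.i.d.\ standard normal entries, so it has full row rank almost surely. The volume of the cylinder~\eqref{eq:cylinder} is proportional to $V\|B\|^r$. This leads us to the weighted expectation $\EV Y=\E[VY]/\E V$.

By Gram--Schmidt, $V=\rho_1\cdots\rho_{m-1}$, where $\rho_i$ is the distance from row $i$ to the span of the earlier rows. Given those rows, $\rho_i$ has the law of $\chi_{t-i+1}$. The $\rho_i$ are therefore independent, and by~\eqref{eq:chi} their means telescope:
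\begin{equation}
\label{eq:meanV}
\E V=2^{(m-1)/2}\,\Gamma\left(\tfrac{t+1}{2}\right)\big/\,\Gamma\left(\tfrac{r+1}{2}\right).
\end{equation}

\begin{lemma}
\label{lem:moment}
We have $\EV\|B\|^r\leq(2et)^{r/2}$.
\end{lemma}
\begin{IEEEproof}
The first row of $B$ has length $\rho_1$. Independence of the $\rho_i$ and~\eqref{eq:chi} give
\[
\EV\rho_1^{2t}=\E\chi_t^{2t+1}/\,\E\chi_t=\E\chi_{t+1}^{2t}.
\]
Multiplying $B$ on the left by a fixed orthogonal matrix changes neither its law nor $V$. Hence $\EV|B^\top y|^{2t}=|y|^{2t}\,\E\chi_{t+1}^{2t}$ for every fixed $y\in\R^{m-1}$.

If $v$ is a top unit eigenvector of $BB^\top$, then $\|B\|\,|v^\top y|\leq|B^\top y|$. Raise this to the power $2t$, average over a standard Gaussian $y$ with $B$ fixed, and then apply $\EV$. Using~\eqref{eq:amgm}, we get
\[
\E\chi_1^{2t}\cdot\EV\|B\|^{2t}\leq\E\chi_{m-1}^{2t}\cdot\E\chi_{t+1}^{2t}\leq(2t)^{2t}.
\]
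By concavity of the logarithm,
\[
\ln\E\chi_1^{2t}=\sum_{i=1}^t\ln(2i-1)\geq\frac12\int_0^{2t}\ln\xi\,d\xi=t\ln\frac{2t}{e}.
\]
Thus $\EV\|B\|^{2t}\leq(2et)^t$. Since $r\leq2t$, Jensen's inequality completes the proof.
\end{IEEEproof}

\subsection{Tail Bound}
We now compare the cap with the cylinder.

\begin{proposition}
\label{prop:tail}
Inequality~\eqref{eq:tail} holds for all $1\leq m\leq t$.
\end{proposition}
\begin{IEEEproof}
If $m=1$, then $\cond{A}=1$ almost surely, while the right side of~\eqref{eq:tail} exceeds $1$ for $\kappa<1$. So let $m\geq2$, and put $P=\Pr(\cond{A}>\kappa)$.

Given $A$, choose $u=(x,\theta)$ uniformly among the unit vectors of the least eigenspace of $AA^\top$. For a fixed orthogonal $Q$, the pair $(QA,Qu)$ has the law of $(A,u)$, and $\cond{QA}=\cond{A}$. Hence $u$ is uniform on the sphere and independent of $\cond{A}$. For $0<\eta<1$, it follows that
\begin{IEEEeqnarray*}{l}
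P\cdot\frac{\Gamma(m/2)}{\pi^{m/2}}\,\omega_{m-1}\eta^{m-1}\\
\quad\stackrel{(a)}{\leq}\Pr\left(\cond{A}>\kappa,\ |x|\leq\eta\right)\\
\quad\stackrel{(b)}{\leq}\frac{\omega_{m-1}\eta^{m-1}\,\omega_r}{(2\pi)^{t/2}(1-\eta)^{m-1+2r}}\cdot\frac{\E[V\|B\|^r]}{\kappa^r}.
\end{IEEEeqnarray*}
Here (a) holds because $\{|x|\leq\eta\}$ consists of two caps. Each projects onto a ball of radius $\eta$ in $\R^{m-1}$, and so has area at least $\omega_{m-1}\eta^{m-1}$.

For (b), condition on $B$. By Lemma~\ref{lem:cylinder}, the event forces $a$ into the set described by~\eqref{eq:cylinder}, which depends only on $B$. This set is the orthogonal product of an ellipsoid in the row space of $B$, of volume $V\omega_{m-1}(\eta/(1-\eta))^{m-1}$, and a ball of radius $\|B\|/(\kappa(1-\eta)^2)$ in the $r$-dimensional space $\ker B$. The row $a$ is independent of $B$, and its density is at most $(2\pi)^{-t/2}$. Averaging over $B$ gives (b).

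Cancel $\omega_{m-1}\eta^{m-1}$ and let $\eta\to0$. Since $m+r=t+1$, we obtain
\begin{equation}
\label{eq:intermediate}
P\leq\frac{\sqrt\pi\;\E V}{2^{t/2}\,\Gamma(\frac m2)\,\Gamma(\frac r2+1)}\cdot\frac{\EV\|B\|^r}{\kappa^r}
=\frac{\E\chi_m^r}{r!}\cdot\frac{\EV\|B\|^r}{\kappa^r}.
\end{equation}
The equality uses~\eqref{eq:chi}, \eqref{eq:meanV}, and the duplication formula $\Gamma(\frac{r+1}{2})\Gamma(\frac r2+1)=2^{-r}\sqrt\pi\,r!$. Finally, \eqref{eq:amgm} gives $\E\chi_m^r\leq(\E\chi_m^{2r})^{1/2}\leq t^{r/2}$, and Lemma~\ref{lem:moment} yields~\eqref{eq:tail}.
\end{IEEEproof}

Stirling's bound $r!\geq\sqrt{2\pi}\,(r/e)^r$ turns this into the inequality of Chen and Dongarra.

\begin{corollary}
\label{cor:CD}
For $1\leq m\leq t$, $\kappa>0$, and $C\geq e\sqrt{2e}$,
\[
\Pr(\cond{A}>\kappa)\leq\frac{1}{\sqrt{2\pi}}\left(\frac{Ct}{\kappa r}\right)^r.
\]
\end{corollary}

\noindent{\bf Example:} Let $m=2$, so that $B$ is a single row and $r=t-1$. Then $\EV\|B\|^r=\E\chi_{t+1}^r$, and the right side of~\eqref{eq:intermediate} equals $(2/\kappa)^{t-1}$. The exact tail for $\kappa\geq1$ is $(2\kappa/(\kappa^2+1))^{t-1}$~\cite[Section~4]{CD}. In this case the volume comparison is therefore asymptotically exact as $\kappa\to\infty$.

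\section{Analysis}
We return to gradient coding and derive both theorems of~\cite{KKR}.

\subsection{Straggler Tolerance}
The first theorem ignores conditioning. Its proof in~\cite{KKR} is already immediate, and we recall it only for completeness.

\begin{theorem}[{\cite[Theorem~1]{KKR}}]
If $N\mid n$ and $n\mid kN$, then CommFR-GC built from an $[N,K,\delta]$ code achieves $(l,m,s)=(kN/n,K,\delta-1)$.
\end{theorem}
\begin{IEEEproof}
The values of $l$ and $m$ can be read off the construction. With at most $\delta-1$ stragglers, every group has a set $T$ of $N-\delta+1$ responding workers. If $y^\top G_T=0$, the codeword $y^\top G$ has weight less than $\delta$, so $y=0$. Hence $M_iG_T$ determines $M_i$.
\end{IEEEproof}

\subsection{Numerical Stability}
The second theorem measures stability in the following way.

\begin{definition}[\cite{YeAbbe,KKR}]
A scheme has straggler tolerance $s_\kappa\geq j$ under the stability constraint $\kappa$ if, for every set of $j$ stragglers, it recovers the gradient sum using only decoding matrices of condition number at most $\kappa$.
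\end{definition}

Fix any constant $C\geq e\sqrt{2e}=6.338\ldots$, such as the value $6.414$ used in~\cite{KKR}. For integers $m\geq1$, $s\geq0$, and $m\leq t\leq m+s$, let
\begin{equation}
\label{eq:f}
f_{s,m,\kappa}(t)=\frac{1}{\sqrt{2\pi}}\binom{m+s}{t}\left(\frac{Ct}{\kappa(t-m+1)}\right)^{t-m+1}.
\end{equation}
Given $0<\epsilon<1$, the inequality $f_{s,m,\kappa}(m+s)<\epsilon$ is equivalent to
\begin{equation}
\label{eq:kappa}
\kappa>\left(\frac{1}{\epsilon\sqrt{2\pi}}\right)^{1/(s+1)}\frac{C(m+s)}{s+1}.
\end{equation}
Under~\eqref{eq:kappa}, there is thus a least integer $t^*\in[m,m+s]$ with $f_{s,m,\kappa}(t^*)\leq\epsilon$.

\begin{theorem}[{\cite[Theorem~2]{KKR}}]
\label{thm:main}
Build CommFR-GC from an $m\times(m+s)$ generator matrix $G$ with i.i.d.\ standard normal entries. Let $0<\epsilon<1$, and let $\kappa$ satisfy~\eqref{eq:kappa}. Then, with probability at least $1-\epsilon$,
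\[
s_\kappa\geq s+m-t^*.
\]
\end{theorem}
\begin{IEEEproof}
Apply Corollary~\ref{cor:CD} to every $m\times t^*$ submatrix of $G$. Appendix~\ref{app:main} gives the details.
\end{IEEEproof}

\begin{remark}
The statement in~\cite{KKR} also assumes $\kappa>Cs/2$. We do not need this, since Corollary~\ref{cor:CD} holds for all $\kappa>0$ and we never use monotonicity of $f_{s,m,\kappa}$.
\end{remark}

{\bf Comparison with the proof in~\cite{KKR,CD}:} The final union bound is the same in both proofs, so the simplification lies in the tail inequality. The earlier proof starts from the Wishart eigenvalue density and its normalizing constant, which themselves require a Jacobian computation. It then needs two marginal density bounds, incomplete Gamma estimates, and a case split at a numerically chosen cutoff. Starting from~\cite{ES} would still require the density, followed by a separate moment estimate. Section~\ref{sec:cap} uses only rotational invariance, the maximum of the Gaussian density, and the moments~\eqref{eq:chi} as its probabilistic inputs.

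\appendices

\section{The Argument of~\cite{CD}}
\label{app:CD}
This outline serves only for comparison. Lemma numbers refer to~\cite{CD}.

\noindent{\it 1. Densities:} The joint density of the eigenvalues of $AA^\top$ is quoted as Lemma~2.2. Integrating out the other eigenvalues gives a bound on the density of $(\lambda_{\max},\lambda_{\min})$ in Lemma~3.1, and on that of $\lambda_{\min}$ in Lemma~3.3.

\noindent{\it 2. Splitting:} The event $\cond{A}>\kappa$ is divided according to whether $\lambda_{\min}\leq L^2t/\kappa^2$. Lemma~4.1 handles the first part. Lemma~4.3 handles the second, applying the incomplete Gamma estimate of Lemma~2.6 twice.

\noindent{\it 3. Constants:} The choice $L=2.32$ bounds the second part by $0.017$ times the estimate for the first. Stirling's formula then gives $C=1.017\,eL\approx6.414$.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We follow the union bound of~\cite{KKR}. Put $r=t^*-m+1$, and let $T$ range over the subsets of $\{1,\ldots,m+s\}$ of size $t^*$. Each $G_T$ is an $m\times t^*$ standard Gaussian matrix, so
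\begin{IEEEeqnarray*}{l}
\Pr\left(\cond{G_T}>\kappa\text{ for some }T\right)\\
\quad\stackrel{(a)}{\leq}\binom{m+s}{t^*}\frac{1}{\sqrt{2\pi}}\left(\frac{Ct^*}{\kappa r}\right)^r
\stackrel{(b)}{=}f_{s,m,\kappa}(t^*)\stackrel{(c)}{\leq}\epsilon,
\end{IEEEeqnarray*}
where (a) sums Corollary~\ref{cor:CD} over $T$, (b) is~\eqref{eq:f}, and (c) is the choice of $t^*$.

Hence, with probability at least $1-\epsilon$, every $G_T$ has full row rank and condition number at most $\kappa$. All groups use the same $G$, so this single event serves them all. If at most $s+m-t^*$ workers straggle, each group returns at least $t^*$ messages. The server then recovers each $M_i$ from $M_iG_T$ for one of these sets $T$, and with it the gradient sum. This shows that $s_\kappa\geq s+m-t^*$. \hfill$\blacksquare$

\end{document}
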